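\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Nc}{\mathcal{N}_c}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\vx}{\vec{x}}
\DeclareMathOperator*{\Minimize}{Minimize}
\DeclareMathOperator{\sort}{sort}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{Partitioned Cardinality Constraints as Complementarity Constraints:\\
Preserving B-Stationarity with the Fewest Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard complementarity reformulation of a cardinality constraint has local minimizers
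and B-stationary points that the original problem does not have. We ask how many
complementarity pairs are needed to avoid such points for all objective functions, when
auxiliary variables and linear constraints may be used freely. For $n$ variables with
arbitrary bounds, at most $p<n$ of which may be non-null, we prove that the answer is
$\Theta(p \log (2n/p))$, uniformly in $n$ and $p$. For partitioned cardinality constraints,
the answer is the sum of these quantities over the constrained blocks. The upper bound is
attained with polynomially many variables and linear constraints. We also give an explicit
formulation whose KKT points are precisely the lifts of the B-stationary points of the
original problem. When $p = n^{o(1)}$, it has $(1+o(1))\, p \log_2 n$ pairs, which is optimal
including the leading constant.
\end{abstract}

\section{Introduction} \label{intro}

This paper concerns the problem
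\begin{equation} \label{pcc}
\Minimize f(x) \mbox{ subject to }
x \in \Om = \{ x \in [a,b] \mid \|\vx_\nu\|_0 \leq p_\nu, \; \nu = 1, \ldots, N \},
\end{equation}
in which $f:\R^n \to \R$ is of class $C^1$, the vector $x = (\vx_1, \ldots, \vx_N)$ is split
into blocks $\vx_\nu \in \R^{n_\nu}$, $1 \leq p_\nu \leq n_\nu$, and the bounds may be
infinite. Birgin and Mart\'{\i}nez \cite{bm} named these constraints \emph{partitioned
cardinality constraints} (PCC) and designed a method for~(\ref{pcc}) whose limit points are
B-stationary. A complementarity pair is the simplest PCC block: it has two non-negative
variables and $p_\nu = 1$. We study the cost of expressing all the other blocks by means of
this one.

\paragraph{Motivation.}
Burdakov, Kanzow and Schwartz \cite{bks} replace $\|x\|_0 \leq p$ by $y \in [0,1]^n$,
$e^T y \geq n-p$ and $x_i y_i = 0$ for all $i$. Near $y = e$ these constraints force $x = 0$,
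so $(0,e)$ is a local minimizer whatever $f$ is. This point is used in \cite{bm} to show that
the stationarity guarantees obtained through the reformulation are weaker than
B-stationarity for~(\ref{pcc}). One may then look for other formulations, made of linear
constraints and complementarity pairs, that create no spurious B-stationary points for any
objective function. We call them \emph{faithful}. The pairs are their only nonconvex
constraints, and $q$ pairs give $2^q$ convex branches. The quantity of interest is therefore
the least number $q(\Om)$ of pairs in a faithful formulation of $\Om$.

\paragraph{Contributions.}
We determine $q(\Om)$ up to an absolute constant factor, for every PCC problem
(Theorem~\ref{teomain}):
\begin{equation} \label{main}
\frac12 \sum_{\nu \,:\, p_\nu < n_\nu} p_\nu \log_2 \frac{2n_\nu}{p_\nu}
\;\leq\; q(\Om) \;\leq\;
C \sum_{\nu \,:\, p_\nu < n_\nu} p_\nu \log_2 \frac{2n_\nu}{p_\nu}.
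\end{equation}
The results that lead to~(\ref{main}), or refine it, are these.
(i) A formulation has no spurious B-stationary points if and only if it has no spurious local
minimizers (Proposition~\ref{equiv}). This follows from the decomposition of B-stationarity
into single variables proved in \cite{bm}.
(ii) We prove a lower bound that holds for any number of auxiliary variables and linear
constraints (Theorem~\ref{teolow}). For one block of non-negative variables it is exact at
both ends: $q(\Om) = \lceil \log_2 n \rceil$ if $p=1$ and $q(\Om) = n-1$ if $p = n-1$.
(iii) We introduce the \emph{slot formulation}, an explicit faithful formulation with
$p \log_2 n + O(p \log 2p)$ pairs per block. Its KKT points correspond exactly to the
B-stationary points of~(\ref{pcc}) (Theorem~\ref{teoslot}).
(iv) We show that the absolute values of the entries of a $K$-sparse vector of $\R^m$ can be
obtained faithfully with $O(K \log (2m/K))$ pairs (Proposition~\ref{reader}). From this we
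derive the upper bound in~(\ref{main}) for all $p$ and $n$.

\paragraph{Related work on reformulations.}
The spurious local minimizers of the reformulation of \cite{bks} were already discussed in
that paper. Kanzow, Schwartz and Wei{\ss} \cite{ksw} show that they do not occur when
$\|x\|_0$ is penalized instead of constrained. L\"ammel and Shikhman \cite{ls} regularize the
reformulation and relate its nondegenerate stationary points to those of the original
problem. Xiao and Ye \cite{xy} avoid auxiliary variables by treating the feasible set as a
disjunction, and the augmented Lagrangian method of \cite{bmal} keeps the cardinality
constraints in its subproblems. Levin, Kileel and Boumal \cite{lkb} ask which smooth
parametrizations preserve local minimizers or stationary points for all objective functions,
and they characterize the first property by openness. We adopt their point of view. In their
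setting the two properties are independent, whereas here they coincide.

\paragraph{Related work on the size of formulations.}
Vielma and Nemhauser \cite{vn} express $\|x\|_0 \leq 1$, $x \geq 0$, by
$\lceil \log_2 n \rceil$ dichotomies, and we use their encoding. Huchette and Vielma
\cite{hv} prove that dichotomies of this kind, written in the original variables, cannot
express a cardinality constraint with $2 \leq p < n$. They also show that logarithmically
many binary variables describe any finite union of polytopes, but binary variables disconnect
the faces and create spurious minimizers. The best faithful formulation that we can extract
from earlier work comes from sorting networks, which have been used in extended formulations
\cite{goemans} and in ReLU networks \cite{huy}: sort $|x|$ and set the entry of rank $p+1$ to
zero. With the network of \cite{aks}, this takes $O(n \log n)$ pairs. We know of no previous
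faithful formulation with $o(n)$ pairs for $p \geq 2$, and of no lower bound that takes
faithfulness into account.

\paragraph{Origin of the techniques.}
The lower bound iterates the counting argument of Hansel \cite{hansel}. The slots of
Section~\ref{slots} are a continuous version of the counters of Misra and Gries \cite{mg}.
Isolating the entries of a sparse vector by hashing, with the sparsity halved at each stage,
comes from sparse recovery \cite{gstv}. Narrowing the candidates for an order statistic in
rounds is classical \cite{fr}, and it is used in \cite{dsv} to approximate the median by ReLU
networks. Our task is to make these devices exact and faithful at all points, including
those with ties and with arbitrarily small entries.

\medskip
Section~\ref{faith} characterizes faithful formulations, and Section~\ref{lower} contains the
lower bound. The slot formulation is the subject of Section~\ref{slots}.
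Sections~\ref{sparse} and~\ref{optimal} prove the upper bound in~(\ref{main}). Final remarks
are in Section~\ref{concl}.

\paragraph{Notation.}
Logarithms are in base 2, and the constants in $O(\cdot)$ are absolute. We write
$[m] = \{1, \ldots, m\}$, $\#S$ for the size of a set, $e$ for the all-ones vector, and
$x_{(k)}$ for the $k$-th largest entry of $x$. The operations $\min$, $\max$, $|\cdot|$ and
$(\cdot)_+$ act entrywise. For $0 < K \leq m$ we put $\lambda(m,K) = \log(4m/K) \geq 2$. The
product $K\lambda(m,K)$ increases with $K$.

\section{Faithful formulations} \label{faith}

In this section we define faithful formulations and reduce faithfulness to a property that
does not mention the objective function. Let $\Nc = \{\nu \mid p_\nu < n_\nu\}$. As in
\cite{bm}, we work under the following hypothesis.

\begin{assump} \label{abox}
The box $[a,b]$ is not empty. In the blocks of $\Nc$, each interval $[a_{i,\nu}, b_{i,\nu}]$
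contains zero and has positive length.
\end{assump}

A point $x$ of a set $X$ is \emph{B-stationary} for $f$ on $X$ if $\nabla f(x)^T d \geq 0$ for
all $d$ in the Bouligand tangent cone $T_X(x)$. We use the following result.

\begin{prop}[{\cite[Proposition 2.3]{bm}}] \label{single}
A point $x \in \Om$ is B-stationary for~(\ref{pcc}) if and only if the first-order condition
for minimizing $f$ with respect to the single variable $x_{i,\nu} \in [a_{i,\nu}, b_{i,\nu}]$
holds whenever $x_{i,\nu} \neq 0$ or $\|\vx_\nu\|_0 < p_\nu$.
\end{prop}

A \emph{system} consists of finitely many linear equations and inequalities in a vector $z$,
together with finitely many \emph{pairs} $0 \leq G_k(z) \perp H_k(z) \geq 0$, where $G_k$ and
$H_k$ are affine. Choosing in each pair one function to be zero gives a polyhedron, called a
\emph{branch}. The solution set $Z$ is the union of the branches.

\begin{defi}
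Let $z = (x,y)$ and $\pi z = x$. A system is a \emph{formulation} of $\Om$ if $\pi Z = \Om$.
It is \emph{faithful} if, for every $f$ of class $C^1$, $\pi$ maps the B-stationary points of
$f \circ \pi$ on $Z$ to B-stationary points of $f$ on $\Om$.
\end{defi}

The opposite implication holds for every formulation, because
$\pi T_Z(z) \subseteq T_\Om(\pi z)$.

We recall Hoffman's bound \cite{hoffman}: for each matrix $M$ there is $\kappa$ such that, if
$\{w \mid Mw \leq v\}$ is not empty, its distance to any point $w^0$ is at most
$\kappa \|(Mw^0 - v)_+\|$.

\begin{prop} \label{equiv}
For a formulation of $\Om$, the following are equivalent.
\begin{enumerate}
\item[(a)] It is faithful.
\item[(b)] For every $f$ of class $C^1$, $\pi$ maps the local minimizers of $f \circ \pi$ on
$Z$ to local minimizers of $f$ on $\Om$.
\item[(c)] For each $z \in Z$ there is $\kappa$ such that every $u \in \Om$ close enough to
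$\pi z$ is equal to $\pi z'$ for some $z' \in Z$ with $\|z' - z\| \leq \kappa \|u - \pi z\|$.
\item[(d)] The map $\pi : Z \to \Om$ is open.
\end{enumerate}
\end{prop}

\begin{proof}
Clearly (c) implies (d), and (d) implies (b). Under (c), the difference quotients that define
a vector of $T_\Om(\pi z)$ lift to bounded difference quotients in $Z$. Hence
$\pi T_Z(z) = T_\Om(\pi z)$, which gives (a). It remains to deduce (c) from either (a) or (b).

First, if $u \in \Om$, then $u$ is the only B-stationary point of $f_u = \|\cdot - u\|^2$ on
$\Om$. Indeed, let $x$ be such a point. By Proposition~\ref{single}, $\vx_\nu = \vec u_\nu$ if
$\|\vx_\nu\|_0 < p_\nu$. If $\|\vx_\nu\|_0 = p_\nu$, the two blocks share $p_\nu$ non-null
entries, and so they are equal too.

Now fix $z \in Z$. In an open neighborhood $U$ of $z$, the set $Z$ coincides with
$z + T_Z(z)$, and $T_Z(z)$ is a finite union of polyhedral cones. Thus $\pi T_Z(z)$ is closed.
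Given $u \in \Om$, let $d$ be a point of $\pi T_Z(z)$ nearest to $u - \pi z$. Then
$\|d\| \leq 2\|u - \pi z\|$. By Hoffman's bound, $d = \pi d'$ with $d' \in T_Z(z)$ and
$\|d'\| \leq \kappa' \|d\|$, where $\kappa'$ does not depend on $u$. If $u$ is close to
$\pi z$, then $z' = z + d'$ lies in $U$ and is a local minimizer of $f_u \circ \pi$ on $Z$.
Under (a) or (b), $\pi z'$ is B-stationary for $f_u$, so $\pi z' = u$.
\end{proof}

\begin{rem} \label{side}
For any $X \subseteq \R^n$, property (c) is inherited by the sets $Z \cap \pi^{-1}(X)$ and
$\Om \cap X$, and the deduction of (a) and (b) from (c) does not use the structure of $\Om$.
A faithful formulation therefore creates no spurious points even if arbitrary constraints on
$x$ are added to~(\ref{pcc}).
\end{rem}

\section{A lower bound} \label{lower}

In this section we prove the first inequality of~(\ref{main}). A pair is \emph{biactive} at
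$z$ if both of its functions vanish at $z$. We make the variables non-null one at a time, and
show that each step can be forced to use up a certain number of biactive pairs.

\begin{teo} \label{teolow}
Every faithful formulation of $\Om$ has at least
\begin{equation} \label{low}
\sum_{\nu \in \Nc} \sum_{k=1}^{p_\nu} \left\lceil \log \frac{n_\nu - p_\nu + k}{k} \right\rceil
\;\geq\; \sum_{\nu \in \Nc} \max\left\{ p_\nu, \log \binom{n_\nu}{p_\nu} \right\}
\;\geq\; \frac12 \sum_{\nu \in \Nc} p_\nu \log \frac{2n_\nu}{p_\nu}
\end{equation}
pairs.
\end{teo}

\begin{proof}
Let $z \in Z$, $x = \pi z$ and $\nu \in \Nc$, and suppose that $\|\vx_\nu\|_0 = p_\nu - k$
with $k \geq 1$. Let $J$ index the $n_\nu - p_\nu + k$ null variables of this block. By
Assumption~\ref{abox} and Proposition~\ref{equiv}, for each $j \in J$ there is $z^j \in Z$,
arbitrarily close to $z$, such that $\pi z^j$ differs from $x$ exactly in the variable
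$(j,\nu)$. We take $z^j$ so close that the functions of the pairs that are positive at $z$
remain positive. Then every pair that is biactive at $z^j$ is biactive at $z$. Let $\ell_j$ be
the number of pairs that are biactive at $z$ but not at $z^j$.

Choose a random branch that contains $z$, by tossing an independent fair coin for each pair
that is biactive at $z$. This branch contains $z^j$ with probability $2^{-\ell_j}$. No branch
contains $k+1$ of the points $z^j$, since their average would belong to $Z$ and its
projection would have $p_\nu + 1$ non-null variables in block $\nu$. Taking expectations,
\[
\sum_{j \in J} 2^{-\ell_j} \leq k .
\]
Hence $\ell_j \geq \lceil \log (\#J / k) \rceil$ for some $j$.

Start from a point of $Z$ at which all the blocks of $\Nc$ are null. For each $\nu \in \Nc$
and $k = p_\nu, \ldots, 1$, replace the current point by the point $z^j$ just found. The
number of biactive pairs decreases in total by at least the first expression
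in~(\ref{low}). For the remaining inequalities, note that every term of the inner sum is at
least 1, and that the product of the fractions is
$\binom{n_\nu}{p_\nu} \geq (n_\nu/p_\nu)^{p_\nu}$.
\end{proof}

\section{The slot formulation} \label{slots}

In this section we give rules for building faithful formulations step by step, and then we
define the slot formulation. Until the bounds $a$ and $b$ are added, all our systems are
homogeneous, that is, they have no constant terms.

\paragraph{Composition rules.}
Some variables of a system are designated as its \emph{input}. An \emph{$A$-solution} is a
solution whose input belongs to the set $A$. The system is \emph{open over $A$} if every
element of $A$ is the input of a solution and, for each $A$-solution $z$ and each sequence in
$A$ that converges to the input of $z$, there are solutions with those inputs that converge
to $z$.

Let $\Sigma = \{x \in \R^n \mid \|x\|_0 \leq p\}$ and $\Sigma_+ = \Sigma \cap \R^n_+$. It is
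enough to construct, for each block of $\Nc$, a system that is open over the corresponding
set $\Sigma$ and has no solution with input outside $\Sigma$. Putting these systems side by
side and adding $x \in [a,b]$, we obtain a formulation with property (d) of
Proposition~\ref{equiv}. For a block of non-negative variables, $\Sigma_+$ may replace
$\Sigma$.

\begin{lem} \label{rules}
A system that is open over $A$ remains so when variables and constraints are added in any of
the following ways.
\begin{enumerate}
\item[(R1)] At each $A$-solution, the new constraints have exactly one solution in the new
variables, and it depends continuously on the old ones.
\item[(R2)] The new constraints are linear and, at each $A$-solution, they hold for some value
of the new variables (if there are any).
\item[(R3)] The new constraints form a system that is open over a set $A'$, whose input is a
linear function of the old variables that lies in $A'$ at every $A$-solution.
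\end{enumerate}
\end{lem}

\begin{proof}
In each case, every old $A$-solution extends to a new one. Let $(z,w)$ be a new $A$-solution
and let $z^k \to z$ be old $A$-solutions. We need extensions $(z^k,w^k)$ with $w^k \to w$.
They exist by continuity in (R1), by Hoffman's bound in (R2), and by definition in (R3).
\end{proof}

The pair $0 \leq \alpha - \mu \perp \beta - \mu \geq 0$ says that $\mu = \min\{\alpha,\beta\}$.
So, by (R1), a minimum, an absolute value or a positive part costs one pair. Since
$\max\{\alpha,\beta\} = \alpha + \beta - \mu$, a comparator also costs one pair. We denote by
$\sort(c)$ the least number of comparators in a network that sorts $c$ numbers. By \cite{aks},
$\sort(c) = O(c \log c)$.

\paragraph{Slots.}
Let $1 \leq c \leq m$. The system $\mathcal{M}(m,c)$ has input $x \in \R^m_+$, vectors
$w^1, \ldots, w^c \in \R^m_+$ called \emph{slots}, a vector $y \in \R^m_+$ and a scalar
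$\tau$. With $w = \sum_r w^r$ and $s_r = e^T w^r$, its constraints are
\begin{gather}
x = w + y, \qquad e^T y = (c+1)\tau, \qquad y \leq \tau e, \label{m1} \\
0 \leq \sum_{j \in D_\ell} w^r_j \perp \sum_{j \notin D_\ell} w^r_j \geq 0,
\qquad r \in [c], \quad \ell = 1, \ldots, \lceil \log m \rceil, \label{m2} \\
w_{(1)} + \cdots + w_{(k)} \leq s_{(1)} + \cdots + s_{(k)}, \qquad k \in [c], \label{m3}
\end{gather}
where $D_\ell$ is the set of $j \in [m]$ such that the $\ell$-th binary digit of $j-1$ is 1.
The numbers $s_{(k)}$ are the outputs of a sorting network. The left-hand side of~(\ref{m3})
needs no pairs. It equals $\min_{\alpha} \{ k\alpha + e^T (w - \alpha e)_+ \}$ \cite{ot}, so
(\ref{m3}) can be written with auxiliary variables and linear inequalities. Thus
$\mathcal{M}(m,c)$ has $c \lceil \log m \rceil + \sort(c)$ pairs.

\begin{lem} \label{lemslot}
Constraints (\ref{m2}) and (\ref{m3}) hold if and only if each slot has at most one non-null
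entry, whose index we call its \emph{owner}, and no index owns two slots. At every solution of
$\mathcal{M}(m,c)$, $\tau = 0$ if and only if $\|x\|_0 \leq c$. The system is open over
$\R^m_+$.
\end{lem}

\begin{proof}
Two distinct indices differ in some digit, so (\ref{m2}) means that $\|w^r\|_0 \leq 1$. If the
owners are distinct, (\ref{m3}) holds with equality. Otherwise $k = \|w\|_0 < \|s\|_0$, and for
this $k$ the left-hand side of~(\ref{m3}) is $e^T s$, which exceeds the right-hand side.

If $\tau = 0$, then $x = w$ has at most $c$ non-null entries. If $\tau > 0$, then $y$ has at
least $c+1$ non-null entries by~(\ref{m1}), and so does $x$.

Given a solution, we can increase $x_j$ by any $t > 0$ as follows. If $j$ owns a slot, add $t$
there. If it does not and some slot is empty, put $t$ in entry $j$ of that slot. Otherwise,
let $t' = \min\{t, s_1, \ldots, s_c\}$. Transfer $t'$ from each slot to the entry of its owner
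in $y$, and add $t'$ to $y_j$ and to $\tau$. Exactly $c+1$ entries of $y$ grow by $t'$, so the
last two constraints in~(\ref{m1}) are preserved. If $t' < t$, a slot has become empty, and we
put $t - t'$ in its entry $j$. In all cases, no entry of $w^1, \ldots, w^c, y, \tau$ changes by
more than $t$.

Starting from zero, this gives a solution for every input. Now take a solution with input $x$,
and let $x^k \to x$ in $\R^m_+$. There are $\varepsilon_k \in [0,1]$ with $\varepsilon_k \to 0$
and $x^k \geq (1-\varepsilon_k) x$. Multiply the solution by $1 - \varepsilon_k$ and then raise
the input to $x^k$, one entry at a time. The resulting $w^1, \ldots, w^c, y, \tau$ converge to
the given ones. The variables of the sorting network follow by continuity, and the auxiliary
variables of~(\ref{m3}) by Hoffman's bound.
\end{proof}

The vector $y$ will be needed in Section~\ref{sparse}. Here we set it to zero. The \emph{slot
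formulation} of $\Om$ consists of the bounds and, for each block of $\Nc$ (we omit the index
$\nu$), of (\ref{m2}) and (\ref{m3}) with $m = n$ and $c = p$, together with
\begin{equation} \label{sign}
x = \sum_{r=1}^p (u^r - v^r), \quad w^r = u^r + v^r, \quad u^r, v^r \geq 0, \quad
0 \leq e^T u^r \perp e^T v^r \geq 0, \quad r \in [p].
\end{equation}
In a block of non-negative variables we take $v^r = 0$ and omit the pairs in~(\ref{sign}).

\begin{teo} \label{teoslot}
The slot formulation is faithful. For each $\nu \in \Nc$, it has at most
$p_\nu \lceil \log n_\nu \rceil + \sort(p_\nu) + p_\nu$ pairs and $O(n_\nu p_\nu)$ variables
and linear constraints. If the pairs are written as $G_k \geq 0$, $H_k \geq 0$, $G_k H_k = 0$,
then a feasible point $z$ is a KKT point for the minimization of $f \circ \pi$ if and only if
$\pi z$ is B-stationary for~(\ref{pcc}).
\end{teo}

\begin{proof}
By Lemma~\ref{lemslot}, the solutions for one block are obtained by taking $x \in \Sigma$, a
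solution of $\mathcal{M}(n,p)$ with input $|x|$, $u^r = \min\{w^r, x_+\}$ and
$v^r = w^r - u^r$. These operations are continuous, so the system is open over $\Sigma$ (or
$\Sigma_+$), and the formulation is faithful. Its size is read from the definition.

By Farkas' lemma, $z$ is a KKT point if and only if $\nabla f(\pi z)^T \pi d \geq 0$ for all
$d$ in the linearized cone at $z$. This cone contains $T_Z(z)$. So, by faithfulness, KKT points
project to B-stationary points.

Conversely, let $x = \pi z$ be B-stationary and let $d$ be in the linearized cone. Then
$\pi d$ is a feasible direction for the box $[a,b]$ at $x$. Consider a null variable $j$ in a
block of $\Nc$ with $\|\vx_\nu\|_0 = p_\nu$. Each slot $r$ of this block has an owner
$i \neq j$. Take a pair~(\ref{m2}) that separates $i$ from $j$. The sum that contains $w^r_i$
is positive, so the derivative of the other sum along $d$ is zero. That other sum consists of
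non-negative variables that vanish at $z$. Hence the components of $d$ that correspond to
$u^r_j$ and $v^r_j$ are zero. This holds for all $r$, so $(\pi d)_{j,\nu} = 0$. Therefore
$\pi d$ moves only variables that satisfy the condition of Proposition~\ref{single}, and each
term of $\nabla f(x)^T \pi d$ is non-negative.
\end{proof}

\begin{cor} \label{exact}
Let $N = 1$ and $p < n$. If $n \to \infty$ and $\log p = o(\log n)$, then
$q(\Om) = (1+o(1))\, p \log n$. If $a = 0$, then $q(\Om) = \lceil \log n \rceil$ for $p = 1$
and $q(\Om) = n-1$ for $p = n-1$.
\end{cor}

\begin{proof}
The lower bounds follow from Theorem~\ref{teolow}. The slot formulation gives the first two
upper bounds. For the third, compute $\min\{x_1, \ldots, x_n\}$ with $n-1$ pairs and require it
to be zero.
\end{proof}

\section{Absolute values of sparse vectors} \label{sparse}

The slot formulation spends about $\log n$ pairs on each non-null variable, while
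(\ref{main}) allows only $O(\log (2n/p))$. In this section we build the tool that closes this
gap. It computes many absolute values with few pairs, provided that most of the data are null.

\begin{defi} \label{defreader}
Let $\Sf$ be a non-empty family of subsets of $[m]$. A \emph{reader for $\Sf$ of width $h$} is
a system with input $(x, \zeta, \theta) \in \R^m \times \R^{m \times h} \times \R$, subject to
\begin{equation} \label{mass}
\theta \geq 0, \qquad |\zeta_{j,i}| \leq x_j \quad \mbox{for all } j \in [m], \; i \in [h],
\end{equation}
and with \emph{output} variables $\alpha_{j,i}$, such that:
\begin{enumerate}
\item[(i)] $\alpha_{j,i} = |\zeta_{j,i} - \theta|$ at every solution;
\item[(ii)] the system is open over the set of inputs that satisfy~(\ref{mass}) and for which
the support of $x$ is contained in a member of $\Sf$.
\end{enumerate}
We call $x_j$ the \emph{mass} of row $j$. If $\Sf$ consists of all the sets with at most $K$
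elements, where $1 \leq K \leq m$, we speak of a \emph{$K$-reader}.
\end{defi}

Note that (i) concerns all the solutions. With too dense an input a reader may be infeasible,
but it never gives a wrong output.

\paragraph{Filters.}
Let $x \in \R^m_+$ be the input and let $\tilde x$ be a vector already computed, with
$0 \leq \tilde x \leq x$. A \emph{filter} on $B \subseteq [m]$ with \emph{capacity}
$c \leq \#B$ applies $\mathcal{M}(\#B,c)$ to $\tilde x_B$ and adds variables $\mu_r$ and
$\bar w^r$ such that
\[
\mu_r = \min\{s_r, \tau\}, \qquad 0 \leq \bar w^r \leq w^r, \qquad e^T \bar w^r = \mu_r,
\qquad r \in [c].
\]
Its result $\tilde x'$ is equal to $y + \sum_r \bar w^r$ on $B$ and to $\tilde x$ elsewhere.
With each slot $r$ and each $j \in B$ we associate the linear function
\begin{equation} \label{sigma}
\sigma_{r,j} = 3 \left[ (s_r - w^r_j) + (w_j - w^r_j) + (\tau - \mu_r) \right]
+ (x_j - \tilde x_j) \geq 0 .
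\end{equation}
A filter has $O(c \log (2\#B))$ pairs, and all of them are biactive if $\tilde x_B = 0$.

A \emph{cascade} is a sequence of filters, the first applied to $\tilde x = x$ and each of the
others to the result of its predecessor. The last result is the \emph{residue}. By
Lemmas~\ref{rules} and~\ref{lemslot}, a cascade is open over $\R^m_+$.

\begin{lem} \label{filter}
At every solution, a filter has the following properties.
\begin{enumerate}
\item[(a)] $0 \leq \tilde x' \leq \tilde x$. If $\|\tilde x_B\|_0 \leq c$, then
$\tilde x'_B = 0$. Otherwise, $\tilde x'$ and $\tilde x$ have the same support.
\item[(b)] If $\tilde x'_j < \tilde x_j = x_j$, then $\sigma_{r,j} = 0$ for some slot $r$.
\item[(c)] For each slot $r$ and each $\zeta \in \R^m$ with $|\zeta| \leq x$, there is
$\xi \in \R$ such that $|\xi| \leq e^T \tilde x_B$ and $|\xi - \zeta_j| \leq \sigma_{r,j}$ for
all $j \in B$.
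\end{enumerate}
\end{lem}

\begin{proof}
If $j$ owns slot $r$, then $\tilde x_j = y_j + s_r$ and $\tilde x'_j = y_j + \min\{s_r,\tau\}$.
If $j \in B$ owns no slot, then $\tilde x'_j = \tilde x_j = y_j$. Together with
Lemma~\ref{lemslot}, this proves (a). In case (b), $j$ owns a slot $r$ with $s_r > \tau$, and
all the terms of~(\ref{sigma}) vanish.

For (c), let $\tilde\zeta_j$ be the projection of $\zeta_j$ onto $[-\tilde x_j, \tilde x_j]$,
so that $|\tilde\zeta_j - \zeta_j| \leq x_j - \tilde x_j$. Take $\xi = \tilde\zeta_i$ if slot
$r$ has an owner $i$, and $\xi = 0$ if it is empty. Then $|\xi| \leq e^T \tilde x_B$,
$|\xi| \leq s_r + \tau$, and the required inequality holds for the owner. For any other
$j \in B$,
\[
|\xi - \tilde\zeta_j| \leq (s_r + \tau) + (w_j + \tau) \leq 3 \left[ \max\{s_r,\tau\} + w_j \right],
\]
and the last expression is the first term of~(\ref{sigma}), because $w^r_j = 0$.
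\end{proof}

\begin{lem} \label{read}
Suppose that the residue of a cascade vanishes at every solution in which the support of $x$
is contained in a member of $\Sf$. Then the cascade can be extended to a reader for $\Sf$ of
width $h$, with $h$ additional pairs per slot.
\end{lem}

\begin{proof}
Impose~(\ref{mass}) and require the residue to be zero. For each filter, each slot $r$ of it
and each $i \in [h]$, add variables $\xi_{r,i}$ and $\beta_{r,i}$ with
\begin{equation} \label{xi}
|\xi_{r,i}| \leq e^T \tilde x_B, \qquad
|\xi_{r,i} - \zeta_{j,i}| \leq \sigma_{r,j} \;\; (j \in B), \qquad
\beta_{r,i} = |\xi_{r,i} - \theta| .
\end{equation}
Only the last relation needs a pair. Then add the linear constraints
\[
|\zeta_{j,i} - \theta| \leq \alpha_{j,i} \leq \theta + x_j, \qquad
\alpha_{j,i} \leq \beta_{r,i} + \sigma_{r,j},
\]
where $r$ runs over the slots of the filters whose set contains $j$. By the triangle
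inequality, they are satisfied by $\alpha_{j,i} = |\zeta_{j,i} - \theta|$. So
Lemma~\ref{filter}(c) and rules (R1) and (R2) give property (ii).

To prove (i), take any solution. If $x_j = 0$, then $\zeta_{j,i} = 0$ and
$\alpha_{j,i} = \theta$. If $x_j > 0$, there is a first filter that decreases entry $j$,
because the residue is zero. By Lemma~\ref{filter}(b), one of its slots has
$\sigma_{r,j} = 0$. Then $\xi_{r,i} = \zeta_{j,i}$, and
$\alpha_{j,i} \leq |\zeta_{j,i} - \theta|$.
\end{proof}

\paragraph{Hashing.}
Given a map $\varphi$ defined on $[m]$ and a set $S \subseteq [m]$, let $S^\varphi$ be the set
of elements of $S$ that share their image with another element of $S$.

\begin{lem} \label{hash}
Let $\Sf$ be a non-empty family of subsets of $[m]$ with at most $K$ elements each, and let
$E = \log \#\Sf$. There are $d = 1 + \lfloor E/K \rfloor$ maps from $[m]$ to $[256K]$ such
that, for each $S \in \Sf$, one of them satisfies $\#S^\varphi \leq K/2$.
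\end{lem}

\begin{proof}
Choose $\varphi$ uniformly at random and reveal its values on $S$ one at a time. Each value
repeats an earlier one with conditional probability less than $1/256$. If
$\#S^\varphi > K/2$, there are more than $K/4$ repetitions. This has probability at most
$2^K 256^{-K/4} = 2^{-K}$. The probability that $d$ independent maps all fail for some
$S \in \Sf$ is therefore at most $2^{E - Kd} < 1$.
\end{proof}

\begin{lem} \label{peel}
Let $\Sf$, $K \leq m$ and $E$ be as in Lemma~\ref{hash}, and put $\lambda = \lambda(m,K)$ and
$F = K + \sqrt{EK\lambda}$. There is a cascade of $O(F)$ filters of capacity one, with
$O(F\lambda)$ pairs, whose residue vanishes whenever the support of $x$ is contained in a
member of $\Sf$. Moreover, $E \leq K\lambda$ and $F \leq 2K\lambda$.
\end{lem}

\begin{proof}
At most $(3m/K)^K$ subsets of $[m]$ have at most $K$ elements. This proves the last assertion.

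Let $K_i = \lfloor K/2^i \rfloor$ and $\Sf_0 = \Sf$. The cascade has one stage for each
$i \geq 0$ with $K_i \geq 1$. Before stage $i$, the current support is contained in a member of
a family $\Sf_i$ of at most $\#\Sf$ sets, each with at most $K_i$ elements. Take the $d_i$ maps
that Lemma~\ref{hash} gives for $\Sf_i$ and $K_i$, and apply a filter of capacity one on every
non-empty fiber of every map. Suppose that the support is contained in $S \in \Sf_i$. By
Lemma~\ref{filter}(a), it never grows, and after the filters of $\varphi$ it is contained in
$S^\varphi$. So we obtain $\Sf_{i+1}$ by replacing each $S$ with a set $S^\varphi$ that has at
most $K_{i+1}$ elements. After the last stage the support is empty.

Put $\lambda_i = \lambda(m,K_i) \leq (i+1)\lambda$. We have
$\log \#\Sf_i \leq \min\{E, K_i\lambda_i\} \leq \sqrt{E K_i \lambda_i}$, so
\[
d_i K_i \leq K_i + \sqrt{E K_i \lambda_i} \leq (i+1)\, 2^{-i/2} F .
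\]
A map of stage $i$ has $g \leq 256 K_i$ non-empty fibers $B$. By concavity,
$\sum_B \log(2\#B) \leq g\lambda(m,g) \leq 256 K_i \lambda_i$. Thus stage $i$ has $O(d_i K_i)$
filters and $O(d_i K_i \lambda_i)$ pairs. Summing over $i$ completes the proof.
\end{proof}

Lemmas~\ref{read} and~\ref{peel} give a $K$-reader with $O(K\lambda(h + \lambda))$ pairs. This
is too large by a factor $\lambda$. We remove that factor first for wide rows, and then for
$h = 1$.

\begin{lem} \label{wide}
There is a $K$-reader of width $h$ with $O(K(h + \lambda(m,K)^3))$ pairs.
\end{lem}

\begin{proof}
Let $\lambda = \lambda(m,K)$ and $D = \lceil \lambda^2 \rceil$. After padding with zeros, cut
each row $j$ of $\zeta$ into $D$ rows of width $\lceil h/D \rceil$, and give mass $x_j$ to all
of them. The possible supports of the new vector of masses have at most $K' = KD$ elements,
and $\lambda(mD,K') = \lambda$. Their number is still at most $2^{K\lambda}$. Hence
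Lemma~\ref{peel} applies with $F \leq K' + \sqrt{K K' \lambda^2} \leq 2K'$. By
Lemma~\ref{read}, the resulting reader has
$O(K'\lambda + K' \lceil h/D \rceil) = O(K(\lambda^3 + h))$ pairs.
\end{proof}

\begin{prop} \label{reader}
There is a $K$-reader of width one with $O(K \lambda(m,K))$ pairs and polynomially many (in
$m$) variables and linear constraints.
\end{prop}

\begin{proof}
Let $\lambda = \lambda(m,K)$ and $c_0 = 2^{\lceil \lambda \rceil}$, so that
$4m/K \leq c_0 < 8m/K$. If $K < c_0$, then $\log 2m = O(\lambda)$, and it suffices to apply
Lemma~\ref{read} to one filter on $[m]$ with capacity $K$. So assume that $K \geq c_0$. We
first build a reader with too many pairs, but in which the pairs in use lie together in a few
wide rows. Then we apply Lemma~\ref{wide} to those rows.

\emph{A reader with too many pairs.}
After padding with zeros, split the indices into $g = \lceil m/c_0^2 \rceil \leq 2K/c_0$ groups
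of $c_0^2$ elements. On each group, apply successively filters with capacities
$c_0, 2c_0, 4c_0, \ldots, c_0^2$. The residue is always zero, so Lemma~\ref{read} gives a
$K$-reader $\mathcal{V}$ of width one.

Apart from those in~(\ref{xi}), a filter with capacity $c$ has $O(c\lambda)$ pairs. Distribute
these pairs, and the slots, evenly among $c/c_0$ \emph{pages}. Each page has $c_0$ slots and,
after padding with pairs $0 \perp 0$, a common number $h = O(c_0 \lambda)$ of pairs. There are
$m' = g(2c_0 - 1)$ pages in all.

Call a filter and its pages \emph{busy} if $\tilde x_B \neq 0$. If $x$ has $\ell$ non-null
entries in a group, then, by Lemma~\ref{filter}(a), a filter of that group with capacity
$c > c_0$ can be busy only if $c/2 < \ell$. So the group has at most $1 + 4\ell/c_0$ busy
pages. When $\|x\|_0 \leq K$, the number of busy pages is thus at most
\[
K' = \min\{ m', \, g + \lfloor 4K/c_0 \rfloor \} \leq 6K/c_0 .
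\]
Since $K' \geq g$, we have $\lambda(m',K') \leq \log(8c_0) = O(\lambda)$.

\emph{Elimination of the pairs.}
Attach to $\mathcal{V}$ two $K'$-readers from Lemma~\ref{wide}, with one row for each page.
\begin{itemize}
\item The first has width $h$ and threshold $0$. Its data are the differences $G_k - H_k$ of
the pairs of the page, and the mass is the sum of the corresponding $G_k + H_k$. We require
its outputs to be equal to $G_k + H_k$.
\item The second has width $c_0$ and threshold $\theta$. Its data are the variables
$\xi_{r,1}$ of the slots of the page, and the mass is the value $e^T \tilde x_B$ of its filter.
We require its outputs to be equal to $\beta_{r,1}$.
\end{itemize}
In both readers, (\ref{mass}) holds and only busy pages have non-null mass. The equations
imposed on the outputs are consequences of $\mathcal{V}$. By (R3) and (R2), the enlarged system
is still a $K$-reader.

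Now keep the inequalities $G_k \geq 0$ and $H_k \geq 0$, but delete all the complementarity
conditions of $\mathcal{V}$. The solution set does not change. Indeed, by property (i), the
first reader forces $|G_k - H_k| = G_k + H_k$, that is, $G_k H_k = 0$, and the second forces
$\beta_{r,1} = |\xi_{r,1} - \theta|$. The number of remaining pairs is
$O(K'(c_0\lambda + \lambda^3)) = O(K\lambda)$, because $\lambda^2 = O(c_0)$.

Finally, $c_0^2 \leq c_0 K < 8m$, so all the dimensions, widths and numbers of filters used
above are polynomial in $m$.
\end{proof}

\section{Formulations with the optimal number of pairs} \label{optimal}

In this section we complete the proof of~(\ref{main}). We first estimate the number of
non-null entries of a vector within a constant factor. Repeating this estimate on fewer and
fewer small entries then yields an exact count.

\begin{lem} \label{detect}
There is an absolute constant $\gamma \in (0,1]$ with the following property. For all integers
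$1 \leq R \leq n$, there is a system of polynomial size with input $\hat x$, open over
$\R^n_+$, with $O(R\lambda(n,R))$ pairs and a variable $\delta \geq 0$ such that, at every
solution,
\[
\|\hat x\|_0 \geq R \;\Rightarrow\; \delta > 0
\qquad \mbox{and} \qquad
\|\hat x\|_0 \leq \gamma R \;\Rightarrow\; \delta = 0 .
\]
\end{lem}

\begin{proof}
Lemma~\ref{hash}, applied to the subsets of $[n]$ with $R$ elements, gives $O(\lambda(n,R))$
maps $\varphi : [n] \to [256R]$. Let $\hat x^\varphi \in \R^{256R}_+$ be the vector of the sums
of $\hat x$ over the fibers of $\varphi$. Always $\|\hat x^\varphi\|_0 \leq \|\hat x\|_0$. If
$\|\hat x\|_0 \geq R$, then $\|\hat x^\varphi\|_0 \geq R/2$ for some $\varphi$.

Let $K = \lfloor \gamma R \rfloor$. Apply to each $\hat x^\varphi$ the cascade of
Lemma~\ref{peel} for all the sets with at most $K$ elements (if $K = 0$, apply no filter). Each
cascade has $O(\gamma R \log(1024/\gamma))$ filters, and we fix $\gamma$ so small that this
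number is less than $R/2$. It has $O(K \lambda(256R,K)^2) = O(R)$ pairs. Let $\delta$ be the
sum of the entries of all the residues.

If $\|\hat x\|_0 \leq \gamma R$, all the residues vanish. On the other hand, by
Lemma~\ref{filter}(a), a filter of capacity one removes at most one index from the support. So
the residue of $\hat x^\varphi$ is non-null if $\|\hat x^\varphi\|_0 \geq R/2$.
\end{proof}

\begin{teo} \label{teomain}
There is an absolute constant $C$ such that~(\ref{main}) holds for every set $\Om$ that
satisfies Assumption~\ref{abox}. The upper bound is attained by a faithful formulation with
polynomially many variables and linear constraints.
\end{teo}

\begin{proof}
The lower bound is Theorem~\ref{teolow}. For the upper bound, as explained in
Section~\ref{slots}, it suffices to treat one block with $1 \leq p < n$. We need a system with
$O(p\lambda(n,p))$ pairs that is open over $\Sigma$ and implies $x \in \Sigma$. All the readers
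below are those of Proposition~\ref{reader}.

\emph{Reduction to non-negative variables.}
Write $x = u - v$ with $0 \leq u \perp v \geq 0$. Attach a $p$-reader with masses $u+v$,
$\zeta = x$ and $\theta = 0$, and require its output to be $u+v$. This system is open over
$\Sigma$ by Lemma~\ref{rules}. The conditions $u_j v_j = 0$ are now redundant, and we delete
them. Since $u + v = |x|$, by (R3) it remains to solve the problem for $\Sigma_+$. From now on,
$x \geq 0$.

\emph{The invariant.}
Put $\psi(t) = \min\{x, te\}$. We enlarge the system in rounds, keeping it open over
$\Sigma_+$. Each round starts with an integer $R \in \{0, \ldots, p\}$, a variable $t \geq 0$,
and vector variables equal to $\psi(t)$ and $\psi(t/2)$. With $k = p + 1 - R$, every solution
satisfies
\begin{equation} \label{inv}
t \leq x_{(k)}, \qquad \mbox{and} \qquad \|x\|_0 > p \;\Rightarrow\; t > 0 .
\end{equation}
Initially, $R = p$ and $t = e^T x / n$. We obtain $\psi(t)$ and $\psi(t/2)$ from two
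$p$-readers with masses and data equal to $x$, by means of the identity
$2\min\{s,\theta\} = s + \theta - |s - \theta|$.

When $R = 0$, we add the constraint $t = 0$ and stop. By~(\ref{inv}), this constraint holds at
all the $\Sigma_+$-solutions and at no others, so the construction is complete. We now
describe a round with $R \geq 1$.

\emph{The new threshold.}
Let $\hat x = 2\psi(t/2) - \psi(t)$, that is, $\hat x_j = \min\{x_j, (t - x_j)_+\}$. Thus
$\hat x_j > 0$ if and only if $0 < x_j < t$. If $t = 0$, then $\hat x = 0$. If $t > 0$, then
\begin{equation} \label{count}
\|x\|_0 = n_t + \|\hat x\|_0, \qquad \mbox{where} \quad n_t = \#\{ j \mid x_j \geq t \} \geq k .
\end{equation}
In particular, $\|\hat x\|_0 < R$ at every $\Sigma_+$-solution. Apply Lemma~\ref{detect} to
$\hat x$, with $\lceil R/2 \rceil$ in the place of $R$, and use one more pair to define
\[
\eta = \delta + \left( e^T \psi(t) - (k + R/2)\, t \right)_+ .
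\]
We claim that, at every solution,
\begin{equation} \label{claim}
\|x\|_0 > p \;\;\Rightarrow\;\; \eta > 0 \;\;\Rightarrow\;\;
t > 0 \mbox{ and } \|x\|_0 > k + \gamma R/2 .
\end{equation}
For the first implication, suppose that $\|x\|_0 \geq p + 1 = k + R$ and $\delta = 0$. Then
$t > 0$ and $\|\hat x\|_0 < R/2$. By~(\ref{count}), $n_t > k + R/2$. Since
$e^T \psi(t) \geq n_t t$, we get $\eta > 0$. For the second implication, let $\eta > 0$. Then
$t > 0$, because otherwise $\hat x = \psi(t) = 0$. If $\delta > 0$, then
$\|\hat x\|_0 > \gamma R/2$ and we apply~(\ref{count}). If $\delta = 0$, then
$t\|x\|_0 \geq e^T \psi(t) > (k + R/2)\, t$. This proves~(\ref{claim}).

Define $R' = R - \lfloor \gamma R/2 \rfloor - 1$ and $k' = p + 1 - R'$, so that
$0 \leq R' \leq (1 - \gamma/2) R$. By~(\ref{claim}), $\eta$ vanishes at every solution at which
the non-negative function $\chi = \min\{x_{(k')}, t/2\}$ vanishes. The current solution set is
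a finite union of polyhedral cones, which we may subdivide so that $\chi$ is linear on each of
them. Choose a constant $\varepsilon > 0$ such that $\varepsilon\eta \leq \chi$ at their
finitely many generators. Then this inequality holds at every solution. Hence
$t' = \varepsilon\eta$ satisfies~(\ref{inv}) with $k'$ in the place of $k$, and $t' \leq t/2$.

\emph{The new truncated vectors.}
Let $\theta \in \{t', t'/2\}$. An $R$-reader with masses and data equal to $\hat x$ provides
the vector $\min\{\hat x, \theta e\}$, and it preserves openness by (R3). Add a vector $y$
subject to the linear constraints
\[
y \geq \min\{\hat x, \theta e\}, \qquad y \geq \psi(t/2) + (\theta - t/2)e, \qquad
y \leq x, \qquad y \leq \theta e .
\]
Recall that $\theta \leq t/2$. If $x_j \leq t/2$, the first lower bound on $y_j$ is
$\min\{x_j,\theta\}$ and the second is not larger. If $x_j > t/2$, the second lower bound is
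$\theta = \min\{x_j,\theta\}$ and the first is not larger. So $y = \psi(\theta)$ is the unique
solution, and (R2) applies. The next round can start with $R'$ and $t'$.

\emph{The number of pairs.}
A round adds $O(R\lambda(n,R))$ pairs. After $\ell$ rounds, $R \leq p\rho^\ell$, where
$\rho = 1 - \gamma/2$. Since $R\lambda(n,R)$ increases with $R$, the total is at most a
constant times
\[
\sum_{\ell \geq 0} p\rho^\ell \left( \lambda(n,p) + \ell \log \frac1\rho \right)
= O\left( p \log \frac{2n}{p} \right).
\]
There are $O(\log 2p)$ rounds, each with polynomially many variables and linear constraints.
\end{proof}

\begin{rem}
Let $N = 1$. Even an unfaithful formulation needs $\log \binom{n}{p}$ pairs, because points
with two different supports of size $p$ cannot lie in the projection of the same branch. If
the box is bounded, $\lceil \log \binom{n}{p} \rceil$ pairs suffice: take the formulation with
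that many binary variables in \cite[Section 4.2]{hv} and write each of them as
$0 \leq y \perp 1-y \geq 0$. Thus, for $p \leq n/2$, faithfulness costs at most a constant
factor. For $p = n-1$ and $a = 0$, it raises the number of pairs from $\lceil \log n \rceil$
to $n-1$.
\end{rem}

\section{Conclusions} \label{concl}

Partitioned cardinality constraints can be reduced to linear and complementarity constraints
without changing the B-stationary points or the local minimizers. The least number of pairs
for which this is possible has order $\sum_{\nu \in \Nc} p_\nu \log(2n_\nu/p_\nu)$. This never
exceeds a constant times the $n$ products of the reformulation of \cite{bks}, and it is $o(n)$
for a block with $p = o(n)$. By Remark~\ref{side}, the same formulations serve in the presence
of any additional constraints.

The formulation of Theorem~\ref{teomain} is an existence result. Its constant is large, its
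hash maps come from a probabilistic argument, and we have not estimated the size of its
coefficients. The slot formulation, in contrast, has small integer coefficients and works with
any sorting network. It does not satisfy MPCC-LICQ in general, and faithfulness says nothing
about points that are only C- or M-stationary, so its behavior with existing solvers remains
to be tested. The exact value of $q(\Om)$ for $1 < p < n-1$ is also open.

\begin{thebibliography}{99}

\bibitem{aks} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, Sorting in $c \log n$ parallel steps,
  {\it Combinatorica} 3, pp.~1--19, 1983.

\bibitem{bm} E. G. Birgin and J. M. Mart\'{\i}nez, A Telescopic Method with guaranteed
  B-stationarity for partitioned cardinality and complementarity constraints,
  arXiv:2611.00897, 2026.

\bibitem{bmal} E. G. Birgin and J. M. Mart\'{\i}nez, Augmented Lagrangian methods with
  telescopic subproblems for MPCCs and cardinality constraints with general constraints:
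  constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

\bibitem{bks} O. P. Burdakov, C. Kanzow, and A. Schwartz, Mathematical programs with
  cardinality constraints: reformulation by complementarity-type conditions and a
  regularization method, {\it SIAM Journal on Optimization} 26, pp.~397--425, 2016.

\bibitem{dsv} A. Dutta, I. Safran, and P. Valiant, The median is easier than it looks:
  approximation with a constant-depth, linear-width ReLU network, arXiv:2602.07219, 2026.

\bibitem{fr} R. W. Floyd and R. L. Rivest, Expected time bounds for selection,
  {\it Communications of the ACM} 18, pp.~165--172, 1975.

\bibitem{gstv} A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin, Algorithmic linear
  dimension reduction in the $\ell_1$ norm for sparse vectors, in {\it Proceedings of the 44th
  Allerton Conference on Communication, Control, and Computing}, 2006.

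\bibitem{goemans} M. X. Goemans, Smallest compact formulation for the permutahedron,
  {\it Mathematical Programming} 153, pp.~5--11, 2015.

\bibitem{hansel} G. Hansel, Nombre minimal de contacts de fermeture n\'ecessaires pour
  r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables, {\it Comptes Rendus de
  l'Acad\'emie des Sciences de Paris} 258, pp.~6037--6040, 1964.

\bibitem{hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities,
  {\it Journal of Research of the National Bureau of Standards} 49, pp.~263--265, 1952.

\bibitem{hv} J. Huchette and J. P. Vielma, A combinatorial approach for small and strong
  formulations of disjunctive constraints, {\it Mathematics of Operations Research} 44,
  pp.~793--820, 2019; arXiv:1607.04803.

\bibitem{huy} D. Huybrechs, On the algorithmic construction of deep ReLU networks,
  arXiv:2506.19104, 2025.

\bibitem{ksw} C. Kanzow, A. Schwartz, and F. Wei{\ss}, The sparse(st) optimization problem:
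  reformulations, optimality, stationarity, and numerical results, arXiv:2210.09589, 2022.

\bibitem{ls} S. L\"ammel and V. Shikhman, Global aspects of the continuous reformulation for
  cardinality-constrained optimization problems, arXiv:2212.13422, 2022.

\bibitem{lkb} E. Levin, J. Kileel, and N. Boumal, The effect of smooth parametrizations on
  nonconvex optimization landscapes, {\it Mathematical Programming} 209, pp.~63--111, 2025.

\bibitem{mg} J. Misra and D. Gries, Finding repeated elements, {\it Science of Computer
  Programming} 2, pp.~143--152, 1982.

\bibitem{ot} W. Ogryczak and A. Tamir, Minimizing the sum of the $k$ largest functions in
  linear time, {\it Information Processing Letters} 85, pp.~117--122, 2003.

\bibitem{vn} J. P. Vielma and G. L. Nemhauser, Modeling disjunctive constraints with a
  logarithmic number of binary variables and constraints, {\it Mathematical Programming} 128,
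  pp.~49--72, 2011.

\bibitem{xy} Z. Xiao and J. J. Ye, Optimality conditions and constraint qualifications for
  cardinality constrained optimization problems, arXiv:2209.08428, 2022.

\end{thebibliography}
\end{document}
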